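\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{The relaxation gap for control systems driven by a G-L\'evy process with bounded jumps}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study robust control of an SDE driven by a G-L\'evy process whose drift, volatility and L\'evy measure range over a compact convex set of triplets. The jumps are bounded but may have infinite activity, the data are bounded and Lipschitz, and a control with values in a compact set enters every coefficient. Call two triplets equivalent if their L\'evy laws are not mutually singular. Without any Isaacs or ellipticity condition, we prove that the value over measurable strict controls, which may observe the noise and the state, is the unique bounded viscosity solution of an equation with a three-level Hamiltonian: a supremum over equivalence classes, a minimum over actions, and a supremum inside the class. Piecewise constant strict controls give the upper Isaacs equation. Piecewise constant relaxed controls with the usual product compensator give the lower one. This relaxation therefore preserves the value for all data if and only if the L\'evy laws are pairwise singular, and the same condition is equivalent to a chattering lemma that is uniform in the model. We also give a modified relaxation which preserves the value without this condition.
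\end{abstract}

\section{Introduction}

The system studied here is driven by a noise $L$ whose drift, volatility and jump measure are all uncertain. Its state solves
\begin{equation}\label{SDE}
\left\{
\begin{aligned}
dx_s&=b(s,x_s,u_s)\,ds+\sigma(s,x_{s-},u_s)\,dL_s+\gamma(s,x_s,u_s)\,d\langle B\rangle_s\\
&\quad+\int_\Gamma f(s,x_{s-},z,u_s)\,N(ds,dz),\\
x_t&=x,
\end{aligned}\right.
\end{equation}
where $N$ is the jump measure of $L$ and $B$ is its continuous martingale part. The noise is a G-L\'evy process. This means that its law is any element of the set $\cP$ of laws whose differential characteristics stay in a given set $\Theta$ of L\'evy triplets. The control $u$ takes values in a compact set $A$. The cost and the value function are
\begin{equation}\label{cost}
J(t,x;u)=\sup_{\PP\in\cP}\E^{\PP}\Big[g(x_T)+\int_t^Th(s,x_s,u_s)\,ds\Big],
\qquad V(t,x)=\inf_uJ(t,x;u).
\end{equation}

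Stochastic calculus under volatility uncertainty is due to Peng \cite{Pe} and to Denis and Martini \cite{DM}. Hu and Peng \cite{HP} and Neufeld and Nutz \cite{NN17} added uncertain drifts and jumps. For a nondegenerate G-Brownian motion and controls in $M_G^2$, which are limits of step processes, Hu and Ji \cite{HJ} showed that the value solves the upper Isaacs equation. S\^{\i}rbu \cite{S14} obtained the corresponding result for diffusions with elementary feedback strategies. Games with a fixed Poisson noise are treated in \cite{BHL}, and games in mixed strategies in \cite{BLQ}.

Less is known for general measurable controls. For continuous paths, Possama\"{\i}, Touzi and Zhang \cite{PTZ} prove the existence of a game value under assumptions that include Isaacs' condition. Hern\'andez-Santib\'a\~nez and Mastrolia \cite{HM} treat drift control with a Hamiltonian in which the optimization over the volatility is outermost, and they assume Isaacs' condition at each fixed volatility. Their Hamiltonian is the closest precedent for ours that we know.

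When $\cP$ is a single law, the usual way to handle a nonconvex problem is to replace actions by probability measures on $A$. The chattering lemma shows that this relaxation does not change the value \cite{ENJ}. For controlled jumps, Kushner \cite{Ku} introduced a relaxed Poisson measure with the product compensator $\mu_s(da)\nu(dz)ds$; see also \cite{BM}.

Redjil and Choutri \cite{RC} carried this approach to G-Brownian motion. Gherbal, Redjil and Kebiri \cite{GRK} included controlled jumps and based a relaxed maximum principle on it. Both papers assert that the strict and relaxed values agree. However, the usual chattering sequence converges under each $\PP$ without converging uniformly over $\cP$, because the model can oscillate in step with the control. We shall see that in their setting, with Lipschitz data, the equality is true for controls adapted to the universal filtration and false for controls in $M_G^2$. Both classes occur in \cite{GRK}.

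In this paper we determine the strict and relaxed values for every compact convex $\Theta$ with bounded jumps, and for all bounded Lipschitz data. Write $\theta\sim\theta'$ when the L\'evy laws with these triplets are not mutually singular. For a function $\ell(a,\theta)$ put
\begin{equation}\label{three}
\begin{gathered}
\Phi_0(\ell)=\sup_{\theta\in\Theta}\ \min_{a\in A}\ \sup_{\theta'\in\Theta,\ \theta'\sim\theta}\ell(a,\theta'),\\
\Phi_-(\ell)=\max_{\theta\in\Theta}\min_{a\in A}\ell(a,\theta),\qquad
\Phi_+(\ell)=\min_{a\in A}\max_{\theta\in\Theta}\ell(a,\theta).
\end{gathered}
\end{equation}
Our main result, Theorem \ref{main}, states that the value over measurable strict controls is the unique bounded viscosity solution of
\[
\partial_tV+\sup_{\theta}\ \min_{a}\ \sup_{\theta'\sim\theta}\big\{\mathcal L^{a,\theta'}V+h(t,x,a)\big\}=0,\qquad V(T,\cdot)=g,
\]
where $\mathcal L^{a,\theta}$ is the generator of \eqref{SDE}. Step controls lead to $\Phi_+$, and step relaxed controls with the product compensator lead to $\Phi_-$. The three values can all be different. The product relaxation is exact for all data if and only if the L\'evy laws are pairwise singular. In general one recovers $V$ by letting the triplet depend on the action inside one equivalence class. If $\sigma$ is controlled, our nearly optimal controls read the state at finitely many dates; otherwise they are Borel functionals of the noise alone. We do not address the existence of optimal controls.

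The gap depends on fine properties of the small jumps. Suppose that the L\'evy density is $|z|^{-1-\alpha}+\rho|z|^{-1-\alpha'}$ on $0<|z|\le1$, with $0<\alpha'<\alpha<2$, and that only $\rho\in[0,1]$ is uncertain. Then $V$ solves the lower Isaacs equation if $\alpha'\ge\alpha/2$, and the upper one if $\alpha'<\alpha/2$. This is the identifiability threshold of A\"{\i}t-Sahalia and Jacod \cite{AJ}.

The main step is Theorem \ref{instant}, which constructs one predictable process that achieves $\Phi_0(\ell)$ at almost every time under every $\PP\in\cP$. The difficulty is that the triplet is random and only measurable in time, while $\Theta$ may be infinite dimensional and its L\'evy measures need not be dominated. We use tests built from linear statistics by a minimax argument, an idea taken from \cite{GJN}. In deterministic games, recovering the disturbance from the recent past goes back at least to Kryazhimskii \cite{Kr}. The passage to the equation uses a piecewise smooth form of S\^{\i}rbu's asymptotic Perron method \cite{S15}.

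Section 2 sets up the strict and relaxed problems. Section 3 shows what can be inferred instantly about the model and proves the uniform chattering lemma. The main theorem and its consequences are in Section 4.

\section{Formulation of the problem}

\subsection{The strict control problem}

Let $\Gamma=\Gamma_0\setminus\{0\}$, where $\Gamma_0\subset\R^d$ is compact. A triplet $\theta=(\beta,c,\nu)$ consists of $\beta\in\R^d$, a nonnegative matrix $c$ in the space $\mathbb S^d$ of symmetric matrices, and a measure $\nu$ on $\Gamma$ with $\int|z|^2d\nu<\infty$. Triplets converge when $\beta$ and $c$ converge and the finite measures $|z|^2\nu(dz)$ converge weakly on $\Gamma$. We assume the following throughout.

\medskip
\noindent(A1) $\Theta$ is a nonempty compact convex set of triplets.

\smallskip
\noindent(A2) $A$ is a compact metric space. The functions $b,\sigma,\gamma,h$ on $[0,T]\times\R^n\times A$ and $g$ on $\R^n$ are bounded and Lipschitz. The function $|z|^{-2}f(t,x,z,a)$ is bounded, continuous, and Lipschitz in $(t,x,a)$ uniformly in $z$.
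\medskip

Here $\sigma$ is an $n\times d$ matrix and $\gamma$ is a linear map from $\mathbb S^d$ to $\R^n$. The jump size and the drift of the state are
\[
\bar f=\sigma z+f,\qquad \bar b=b+\sigma\beta+\gamma c+\int_\Gamma f\,d\nu .
\]

Let $\Omega$ be the space of c\`adl\`ag paths $[0,T]\to\R^d$ starting at $0$, with canonical process $L$ and raw filtration $(\cF_s)$. On $\Omega$, predictability refers to this filtration unless we say otherwise. The set $\cP$ consists of the laws $\PP$ for which there is a predictable $\Theta$-valued process $\theta^\PP=(\beta^\PP,c^\PP,\nu^\PP)$ such that $N$ has compensator $\nu^\PP_s(dz)ds$ and
\[
dL_s=\beta_s^\PP ds+dB_s+\int_\Gamma z\,\widetilde N(ds,dz),\qquad d\langle B\rangle_s=c_s^\PP ds .
\]
In this formula $B$ is a continuous martingale and $\widetilde N$ is the compensated measure; both depend on $\PP$. We use three standard facts.
\begin{itemize}
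\item The process $c^\PP$ has a bounded predictable version $\hat c$ that does not depend on $\PP$ \cite{NN14}. We set $\langle B\rangle=\int_0^\cdot\hat c_s\,ds$.
\item The set $\cP$ is convex \cite[III.3.40]{JS}.
\item Let $\PP\in\cP$ and let $\bar\theta$ be $\cF_r$-measurable with countably many values in $\Theta$. Denote by $\PP\otimes_r\bar\theta$ the law that equals $\PP$ on $\cF_r$ and under which, given $\cF_r$, the later increments form a L\'evy process with triplet $\bar\theta$. This law belongs to $\cP$ \cite{NN17}.
\end{itemize}

A stochastic integral is defined under one law at a time, and so is a control that reads the state. The following definition allows for this.

\begin{definition}\label{strict}
A \emph{strict control} is a family $u=(u^\PP)_{\PP\in\cP}$ of predictable $A$-valued processes with the following property: if $\PP,\QQ\in\cP$ and $\QQ\ll\PP$ on $\cF_r$, then $u^\QQ=u^\PP$ holds $ds\otimes\QQ$-a.e.\ on $[0,r]$.
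\end{definition}

A single predictable process is a strict control. So is a process that is predictable for the usual augmentation under every $\PP\in\cP$, as happens for the universal filtration of \cite{RC,GRK}. To see this, compare its predictable versions under $\PP$ and $\QQ$ with a version under $(\PP+\QQ)/2$.

Under each $\PP$, equation \eqref{SDE} with the control $u^\PP$ has a unique solution, by Picard iteration. Its characteristics are bounded, so
\begin{equation}\label{moment}
\E|x_s-x_r|^2\le C|s-r|,
\end{equation}
with $C$ independent of $u$ and $\PP$. Since $x_r=x_{r-}$ a.s., the variable $x_r$ has an $\cF_r$-measurable version. We define $V$ by \eqref{cost}, the infimum being over all strict controls.

Two subclasses are attached to deterministic grids $t=t_0<\dots<t_p=T$. A \emph{step control} equals, on each $(t_j,t_{j+1}]$, an $\cF_{t_j}$-measurable variable that does not depend on $\PP$. We write $V_{\rm step}$ for the infimum of $J$ over step controls. A \emph{sampled feedback} has the form
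\[
u_s=\upsilon_s^{\,m_j(x_{t_j})},\qquad s\in(t_j,t_{j+1}],
\]
where $\upsilon^1,\upsilon^2,\dots$ are predictable $A$-valued processes and the maps $m_j:\R^n\to\mathbb N$ are Borel. It is taken constant before $t$, and the state is constructed one interval at a time.

\begin{lemma}\label{sampled}
A sampled feedback is a strict control. If $\sigma$ does not depend on $a$, it agrees a.e., under every $\PP\in\cP$, with a single predictable process. If all $\upsilon^m$ are constants, it agrees in the same sense with a step control.
\end{lemma}

\begin{proof}
Stochastic integrals are unchanged by an absolutely continuous change of law. The first assertion follows from this and from uniqueness for \eqref{SDE}, by induction on $j$.

For the other two, assume inductively that $u$ has the stated form up to $t_j$. It suffices to find an $\cF_{t_j}$-measurable version of $x_{t_j}$ common to all $\PP$. Refine the grid to mesh at most $2^{-k}$, and freeze the time and state arguments of the coefficients at the preceding grid point, leaving $u_s$ as it is. In both cases the integrand of $dL$ is then a step process, and the other integrals are pathwise. So this Euler approximation $x^k_{t_j}$ is $\cF_{t_j}$-measurable and does not depend on $\PP$. Gronwall's lemma and \eqref{moment} give $\E^\PP|x^k_{t_j}-x_{t_j}|^2\le C2^{-k}$. Hence $x^k_{t_j}\to x_{t_j}$ a.s.\ under every $\PP$.
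\end{proof}

\subsection{Classes of triplets and the three Hamiltonians}

\begin{definition}
For $\theta,\theta'\in\Theta$, write $\theta\sim\theta'$ if
\begin{equation}\label{equiv}
c=c',\qquad \int_\Gamma\big(\sqrt{d\nu}-\sqrt{d\nu'}\big)^2<\infty,\qquad
\beta-\beta'-\int_\Gamma z\,d(\nu-\nu')\in c\,\R^d .
\end{equation}
\end{definition}

By the second condition and the Cauchy--Schwarz inequality, the last integral converges absolutely. The relation is an equivalence, and \emph{class} will always mean one of its equivalence classes. Its graph is convex, because $(\sqrt p-\sqrt q)^2$ is jointly convex and the range of a sum of nonnegative matrices contains the range of each term. It is classical that \eqref{equiv} holds exactly when the two L\'evy laws are not mutually singular on $\cF_T$; see \cite{Ne} and \cite[Section IV.4]{JS}. Our proofs use only \eqref{equiv}.

Let $\Pi_-$ be the partition of $\Theta$ into points, $\Pi_0$ its partition into classes, and $\Pi_+=\{\Theta\}$. Let $\cA$ be the separable Banach space of continuous functions $\ell$ on $A\times\Theta$ that are affine in $\theta$. For $*\in\{-,0,+\}$, the functionals in \eqref{three} are
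\[
\Phi_*(\ell)=\sup_{E\in\Pi_*}\ \min_{a\in A}\ \sup_{\theta\in E}\ell(a,\theta).
\]
They satisfy $\Phi_-\le\Phi_0\le\Phi_+$ and
\begin{equation}\label{mono}
\Phi_*(\ell)-\Phi_*(\ell')\le\sup(\ell-\ell').
\end{equation}
A \emph{response of type $*$} is a Borel map $\vartheta:A\to\Theta$ with finitely many values, all in one element of $\Pi_*$.

We use Fan's minimax theorem \cite{Fan} in the following form. If $X$ is compact and convex, $Y$ is convex, and a real function $F$ is continuous and convex on $X$ and concave on $Y$, then $\min_X\sup_YF=\sup_Y\min_XF$. The common value may be infinite.

\begin{lemma}\label{static}
Let $\ell\in\cA$ and $\eps>0$.
\begin{enumerate}
\item There is a probability $\mu$ on $A$ such that $\int\sup_{\theta\in E}\ell(a,\theta)\,\mu(da)\le\Phi_*(\ell)$ for all $E\in\Pi_*$.
\item There is a response $\vartheta$ of type $*$ such that $\ell(a,\vartheta(a))\ge\Phi_*(\ell)-\eps$ for all $a\in A$.
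\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar\ell(a,\theta)$ be the supremum of $\ell(a,\cdot)$ over the element of $\Pi_*$ containing $\theta$. It is continuous in $a$. It is concave in $\theta$, since the relation defining $\Pi_*$ has a convex graph. Fan's theorem applied to $\int\bar\ell(a,\theta)\mu(da)$ gives the first assertion.

For the second, choose $E\in\Pi_*$ with $\min_a\sup_E\ell>\Phi_*(\ell)-\eps$. The open sets $\{a:\ell(a,\theta)>\Phi_*(\ell)-\eps\}$, $\theta\in E$, cover $A$, and a finite subcover defines $\vartheta$.
\end{proof}

\subsection{The relaxed control problems}

\begin{definition}
A \emph{relaxed control} $\mu$ consists of a grid and, for each $j$, a probability on $A$ that is a Borel function of the state path on $[t,t_j]$. This probability is the value $\mu_s$ for $s\in(t_j,t_{j+1}]$.

For $*\in\{-,0\}$, a \emph{model of type $*$} for $\mu$ is a filtered probability space carrying the following objects.
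\begin{enumerate}
\item Triplets $\vartheta_s(a)=(\beta^a_s,c_s^a,\nu_s^a)$, jointly measurable for the predictable $\sigma$-field and the Borel sets of $A$, such that $\vartheta_s(A)$ always lies in one element of $\Pi_*$. This element may depend on $(s,\omega)$.
\item A special semimartingale $(x_s)$ with $x_t=x$, whose drift and diffusion matrix are
\[
\int_A\bar b(s,x_s,a,\vartheta_s(a))\,\mu_s(da),\qquad
\int_A\sigma(s,x_s,a)\,c_s^a\,\sigma(s,x_s,a)^{\top}\mu_s(da),
\]
and whose jump compensator is the image, restricted to nonzero jumps, of $\mu_s(da)\nu_s^a(dz)ds$ under $\bar f(s,x_{s-},z,a)$.
\end{enumerate}
The relaxed values are
\[
R_*(t,x)=\inf_\mu\ \sup_{\text{models of type }*}\E\Big[g(x_T)+\int_t^T\!\!\int_Ah(s,x_s,a)\,\mu_s(da)\,ds\Big].
\]
\end{definition}

In type $-$ the triplet does not depend on $a$, and we recover the product compensator of \cite{Ku,GRK}. In type $0$ it may depend on $a$ inside one class. Estimate \eqref{moment} holds in both cases. The next lemma provides the models that we need.

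\begin{lemma}\label{models}
Let $\mu$ be a relaxed control, and let $(t_j)$ refine its grid. Let $\vartheta^1,\vartheta^2,\dots$ be responses of type $*$, and let $m_j:\R^n\to\mathbb N$ be Borel. There is a model of type $*$ with $\vartheta_s=\vartheta^{m_j(x_{t_j})}$ on $(t_j,t_{j+1}]$.
\end{lemma}

\begin{proof}
Take a $d$-dimensional white noise $\mathsf W$ on $[0,T]\times[0,1]$. For each of the countably many values $\theta$ of the responses, take an independent Poisson measure $N_\theta$ with intensity $ds\,d\rho\,\nu(dz)$, $\rho\in[0,1]$. Fix a Borel map $\mathsf a(\mu,\rho)$ such that $\mathsf a(\mu,\cdot)$ sends Lebesgue measure to $\mu$. On each interval in turn, put $a_\rho=\mathsf a(\mu_s,\rho)$ and $\theta_\rho=(\beta_\rho,c_\rho,\nu_\rho)=\vartheta_s(a_\rho)$, and solve the Lipschitz equation
\begin{align*}
dx_s={}&\int_0^1\bar b(s,x_s,a_\rho,\theta_\rho)\,d\rho\,ds+\int_0^1\sigma(s,x_s,a_\rho)c_\rho^{1/2}\,\mathsf W(ds,d\rho)\\
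&+\sum_\theta\int_0^1\!\!\int_\Gamma1_{\{\theta_\rho=\theta\}}\bar f(s,x_{s-},z,a_\rho)\,\widetilde N_\theta(ds,d\rho,dz).\qedhere
\end{align*}
\end{proof}

\section{Identification of the model and chattering results}

\subsection{Tests between convex sets of triplets}

Let $\xi=(\lambda,\mathsf Q,\varphi)\in\R^d\times\mathbb S^d\times C_c(\Gamma)$. The statistic
\[
S^\xi_s=\lambda\cdot L_s+\tr(\mathsf Q\langle B\rangle_s)+\int_0^s\!\!\int_\Gamma\varphi(z)\,N(dr,dz)
\]
is defined path by path and is linear in $\xi$. Put
\begin{gather*}
m_\theta(\xi)=\lambda\cdot\beta+\tr(\mathsf Qc)+\int\varphi\,d\nu,\qquad
v_\theta(\xi)=\lambda\cdot c\lambda+\int(\lambda\cdot z+\varphi)^2d\nu,\\
\Lambda_\theta(\xi)=m_\theta(\xi)+v_\theta(\xi).
\end{gather*}
Under $\PP\in\cP$, the process $S^\xi-\int_0^\cdot m_{\theta^\PP_r}(\xi)dr$ is a square integrable martingale with predictable quadratic variation $\int_0^\cdot v_{\theta^\PP_r}(\xi)dr$. The function $\Lambda_\theta(\xi)$ is convex in $\xi$, and continuous and affine in $\theta$.

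\begin{lemma}\label{riesz}
If $\theta\not\sim\theta'$, then $\inf_\xi\{\Lambda_\theta(\xi)+\Lambda_{\theta'}(-\xi)\}=-\infty$.
\end{lemma}

\begin{proof}
Suppose that the infimum is $-K>-\infty$. Replacing $\xi$ by its real multiples gives
\[
(m_\theta(\xi)-m_{\theta'}(\xi))^2\le4K\,(v_\theta(\xi)+v_{\theta'}(\xi)).
\]
The choice $\xi=(0,\mathsf Q,0)$ shows that $c=c'$. Then $v_\theta(\xi)+v_{\theta'}(\xi)$ is the squared norm of $((2c)^{1/2}\lambda,\ \lambda\cdot z+\varphi)$ in $\R^d\times L^2(\nu+\nu')$. By the Riesz theorem there is $(e,y)$ in this space with
\[
m_\theta(\xi)-m_{\theta'}(\xi)=\lambda\cdot(2c)^{1/2}e+\int(\lambda\cdot z+\varphi)\,y\,d(\nu+\nu')\quad\text{for all }\xi .
\]
Taking $\lambda=0$ gives $\nu-\nu'=y(\nu+\nu')$. Since $(\sqrt p-\sqrt q)^2\le(p-q)^2/(p+q)$, the Hellinger integral in \eqref{equiv} is at most $\int y^2d(\nu+\nu')<\infty$. Taking $\varphi=0$ gives $\beta-\beta'-\int z\,d(\nu-\nu')=(2c)^{1/2}e\in c\,\R^d$. Thus $\theta\sim\theta'$.
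\end{proof}

For an interval $I=(r,s]$, let $\theta^\PP_I=|I|^{-1}\int_I\theta_\tau^\PP d\tau$. By (A1) this average belongs to $\Theta$, and continuous affine functions commute with the averaging.

\begin{proposition}\label{test}
Let $C_1,\dots,C_k$ be nonempty compact convex subsets of $\Theta$ such that no class meets all of them. For every $I=(r,s]$ there is an $\cF_s$-measurable index $\iota_I\in\{1,\dots,k\}$ such that
\[
\theta^\PP_I\notin C_{\iota_I}\qquad\PP\text{-a.s., for every }\PP\in\cP .
\]
\end{proposition}

\begin{proof}
Consider $\sum_i\Lambda_{\theta_i}(\xi_i)$, where $(\theta_i)\in\prod_iC_i$ and $\sum_i\xi_i=0$. Every such $(\theta_i)$ has two inequivalent coordinates. By Lemma \ref{riesz}, the infimum over $(\xi_i)$ is $-\infty$. Fan's theorem, applied to the opposite function, therefore gives for each $M>0$ elements $\xi_1,\dots,\xi_k$ with
\[
\sum_i\xi_i=0,\qquad\sum_i\kappa_i\le-kM,\qquad\text{where }\kappa_i=\max_{\theta\in C_i}\Lambda_\theta(\xi_i).
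\]
Put $Z_i=S_s^{\xi_i}-S_r^{\xi_i}-|I|\kappa_i$ and $\eta=M|I|$. On every path $\sum_iZ_i\ge k\eta$. Let $\iota^M$ be the first index with $Z_i\ge\eta$.

Fix $\PP$ and $i$. Let $Y$ and $U$ be the increments over $I$ of the martingale part of $S^{\xi_i}$ and of its predictable quadratic variation. As $\Lambda$ is affine in $\theta$,
\[
Z_i=Y-U+|I|\big(\Lambda_{\theta_I^\PP}(\xi_i)-\kappa_i\big)\le Y-U\qquad\text{on }\{\theta_I^\PP\in C_i\}.
\]
The predictable quadratic variation is continuous. Stopping when its increment reaches $w$ gives $\PP(Y\ge y,\ U\le w)\le w/y^2$ for $y,w>0$. Hence
\[
\PP(Y-U\ge\eta)\le\PP(Y\ge\eta,\,U\le\eta)+\sum_{j\ge0}\PP(Y\ge2^j\eta,\,U\le2^{j+1}\eta)\le\frac5\eta .
\]
It follows that $\PP(\theta_I^\PP\in C_{\iota^M})\le5k/(M|I|)$. Set $\iota_I=\liminf_{j}\iota^{2^j}$. This index equals $\iota^{2^j}$ for infinitely many $j$, and the Borel--Cantelli lemma finishes the proof.
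\end{proof}

\subsection{What the controller and the model can enforce}

The next theorem is the central result of this section.

\begin{theorem}\label{instant}
Assume (A1), and let $A$ be a compact metric space. For every $\ell\in\cA$ there is a single predictable $A$-valued process $u^\ell$ such that
\[
\ell(u^\ell_s,\theta^\PP_s)\le\Phi_0(\ell)\qquad ds\otimes\PP\text{-a.e., for every }\PP\in\cP .
\]
\end{theorem}

\begin{proof}
Fix $\eps>0$. We first obtain the bound $\Phi_0(\ell)+2\eps$. Choose $a_1,\dots,a_k$ so that each $\ell(a,\cdot)$ is uniformly within $\eps$ of some $\ell(a_i,\cdot)$. Define the compact convex sets
\[
C_i=\{\theta\in\Theta:\ell(a_i,\theta)\ge\Phi_0(\ell)+2\eps\}.
\]
If some $C_i$ is empty, the constant $a_i$ will do. Assume that none is empty. A class $E$ meeting all of them would satisfy $\min_a\sup_E\ell\ge\Phi_0(\ell)+\eps$, which is impossible. So Proposition \ref{test} applies.

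Divide $(0,T]$ into $2^m$ equal intervals, open on the left. Let $I_m(s)$ be the interval just before the one containing $s$. Put $\iota_s^m=\iota_{I_m(s)}$, with the value $1$ if there is no such interval. The processes $\iota^m$ and $\iota=\liminf_m\iota^m$ are predictable.

Fix $\PP$. Almost surely, the conclusion of Proposition \ref{test} holds for all these countably many intervals. On such a path, for each $s>0$ there are infinitely many $m$ with $\iota_s^m=\iota_s$, and so with
\[
\frac1{|I_m(s)|}\int_{I_m(s)}\ell(a_{\iota_s},\theta^\PP_r)\,dr<\Phi_0(\ell)+2\eps .
\]
Almost every $s$ is a Lebesgue point of all $k$ functions $r\mapsto\ell(a_i,\theta_r^\PP)$, and $I_m(s)\subset[s-2|I_m(s)|,s]$. At such a point $\ell(a_{\iota_s},\theta_s^\PP)\le\Phi_0(\ell)+2\eps$.

Finally, carry out this construction for $\eps=1,\frac12,\frac13,\dots$. Apply to the resulting processes a Borel map $A^{\mathbb N}\to A$ that selects a cluster point of each sequence. This gives $u^\ell$.
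\end{proof}

In the other direction, the model can follow any strict control without delay, as long as it stays in one class.

\begin{proposition}\label{respond}
Let $u$ be a strict control, $\PP\in\cP$ and $r<T$. Let $\vartheta^1,\vartheta^2,\dots$ be responses of type $0$, and let $M$ be an $\cF_r$-measurable index. There is $\QQ\in\cP$, equal to $\PP$ on $\cF_r$, such that
\[
\theta_s^\QQ=\vartheta^M(u^\QQ_s)\qquad ds\otimes\QQ\text{-a.e.\ on }(r,T].
\]
\end{proposition}

\begin{proof}
Consider one response $\vartheta$, with values $\theta_1\sim\dots\sim\theta_k$, and let $\bar\theta=(\bar\beta,\bar c,\bar\nu)\in\Theta$ be their arithmetic mean. The densities $p_i=d\nu_i/d\bar\nu$ are at most $k$. Thus $|p_i-p_j|\le2\sqrt k\,|\sqrt{p_i}-\sqrt{p_j}|\in L^2(\bar\nu)$, and averaging over $j$ gives $p_i-1\in L^2(\bar\nu)$. Average the third condition of \eqref{equiv} in the same way. We obtain finitely valued Borel maps $a\mapsto e(a)\in\R^d$ and $a\mapsto y(a,\cdot)\in L^2(\bar\nu)$, with $y\ge-1$, such that
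\begin{equation}\label{gir}
\vartheta(a)=\Big(\bar\beta+\bar c\,e(a)+\int z\,y(a,z)\,\bar\nu(dz),\ \ \bar c,\ \ (1+y(a,\cdot))\,\bar\nu\Big).
\end{equation}

Do this for each $\vartheta^m$, and let $\bar\PP=\PP\otimes_r\bar\theta^M$ and $\bar u=u^{\bar\PP}$. Under $\bar\PP$, let $Z$ be the stochastic exponential of the local martingale $Y$ that vanishes on $[0,r]$ and satisfies
\[
dY_s=e^M(\bar u_s)\cdot dB_s+\int_\Gamma y^M(\bar u_s,z)\,\widetilde N(ds,dz),\qquad s>r.
\]
Then $Z\ge0$. On $\{M=m\}$ we have $d\langle Y\rangle_s\le K_m\,ds$ for a constant $K_m$. By localization and Gronwall's lemma, $1_{\{M=m\}}Z$ is a square integrable martingale on $[r,T]$. So $\QQ=Z_T\bar\PP$ is a probability equal to $\PP$ on $\cF_r$.

Girsanov's theorem for absolutely continuous changes of law \cite[III.3.24]{JS} and \eqref{gir} show that the triplet of $L$ under $\QQ$ is $\vartheta^M(\bar u_s)$ after $r$. Hence $\QQ\in\cP$. Since $\QQ\ll\bar\PP$, Definition \ref{strict} gives $u^\QQ=\bar u$ a.e.
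\end{proof}

\subsection{The uniform chattering lemma}

\begin{theorem}\label{chatter}
Under (A1), the following are equivalent.
\begin{enumerate}
\item[(a)] Every class is a point, that is, the L\'evy laws are pairwise singular.
\item[(b)] There is one predictable $\Theta$-valued process $\hat\theta$ with $\hat\theta=\theta^\PP$, $ds\otimes\PP$-a.e., for every $\PP\in\cP$.
\item[(c)] Let $A$ be any compact metric space, $\mu$ a predictable process of probabilities on $A$, $F:A\times\Theta\to\R^k$ continuous, and $\eps>0$. There is a predictable $A$-valued process $u$ such that, $\PP$-a.s.\ for every $\PP\in\cP$,
\[
\sup_{r\le T}\Big|\int_0^r\Big(F(u_s,\theta_s^\PP)-\int_AF(a,\theta_s^\PP)\,\mu_s(da)\Big)ds\Big|\le\eps .
\]
\end{enumerate}
\end{theorem}

For $F(a,\theta)=\int\varphi(a,z)\nu(dz)$, statement (c) is the uniform approximation of the product compensator. For $F(a,\theta)=\gamma(a)c$, it is the approximation needed for the $d\langle B\rangle$ term.

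\begin{proof}
(a)$\Rightarrow$(b). Let $F_0$ be continuous and affine on $\Theta$, and let $q$ be rational. Take $A=\{-1,1\}$ and $\ell(a,\theta)=a(F_0(\theta)-q)$. By (a), $\Phi_0(\ell)=\Phi_-(\ell)\le0$. Theorem \ref{instant} gives a process $u^q$ that is a.e.\ equal to $-1$ where $F_0(\theta^\PP)>q$, and to $1$ where $F_0(\theta^\PP)<q$. Therefore $F_0(\theta_s^\PP)=\sup\{q:u_s^q=-1\}$ a.e., and the right side does not involve $\PP$. Countably many functions $F_0$ separate the points of $\Theta$, and so embed it homeomorphically in $\R^{\mathbb N}$. This gives $\hat\theta$.

(b)$\Rightarrow$(c). We use Blackwell's approachability rule \cite{Bl}. Let $D_r$ be the integral in (c), with $\hat\theta$ in place of $\theta^\PP$. Take a grid of mesh $\delta$. On $(t_j,t_{j+1}]$, let $u_s$ be a Borel selection of a minimizer of $a\mapsto D_{t_j}\cdot F(a,\hat\theta_s)$. On this interval $D_{t_j}\cdot(D_s-D_{t_j})\le0$, whence
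\[
|D_s|^2\le|D_{t_j}|^2+4\|F\|_\infty^2(s-t_j)^2 .
\]
Thus $\sup_s|D_s|\le2\|F\|_\infty\sqrt{T\delta}$.

(c)$\Rightarrow$(a). Suppose that $\theta_{-1}\sim\theta_1$ are distinct. Choose a continuous $F_0$ with $F_0(\theta_{\pm1})=\pm1$. Take $A=\{-1,1\}$, $F=aF_0$ and $\mu$ uniform. For any $u$, Proposition \ref{respond} gives $\QQ$ with $\theta^\QQ_s=\theta_{u_s}$. Under $\QQ$, the integral in (c) equals $r$.
\end{proof}

\section{Dynamic programming for strict and relaxed control problems}

Let $D=[0,T]\times\R^n$, with points $y=(t,x)$. A \emph{test function} is the restriction to $D$ of a function in $C_b^\infty(\R^{1+n})$. For such a function set
\begin{align*}
\mathcal L^{a,\theta}\phi(y)={}&\bar b\cdot D_x\phi(y)+\tfrac12\tr\big(\sigma c\sigma^\top D_x^2\phi(y)\big)\\
&+\int_\Gamma\big[\phi(t,x+\bar f)-\phi(y)-D_x\phi(y)\cdot\bar f\,\big]\,\nu(dz),\\
H^\phi_y(a,\theta)={}&\partial_t\phi(y)+\mathcal L^{a,\theta}\phi(y)+h(y,a).
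\end{align*}
By (A2), $|\bar f|$ and the Lipschitz constant of $\bar f$ in $(y,a)$ are at most $C|z|$. Taylor's formula then shows that $y\mapsto H_y^\phi$ is a Lipschitz map from $D$ to $\cA$. For $*\in\{-,0,+\}$ we study the equation
\begin{equation}\label{PDE}
\Phi_*(H^W_y)=0\quad\text{on }[0,T)\times\R^n,\qquad W(T,\cdot)=g .
\end{equation}

\begin{definition}
A bounded upper semicontinuous function $v$ on $D$ is a \emph{subsolution} if $v(T,\cdot)\le g$, and $\Phi_*(H_y^\phi)\ge0$ whenever a test function satisfies $\phi\ge v$ on $D$ with equality at a point $y$ with $t<T$. A \emph{supersolution} is bounded and lower semicontinuous, and satisfies the same conditions with the three inequalities reversed. A \emph{viscosity solution} is both.
\end{definition}

\subsection{A comparison theorem}

The argument follows \cite{CIL} and its nonlocal versions \cite{JK,BI}. We include it because our Hamiltonian is not in the usual form. The only property of $\Phi_*$ that is used is \eqref{mono}. Put $\varrho=1+\sup|\bar f|$, and let $\mathsf B_r(y)$ denote a closed ball in $\R^{1+n}$.

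\begin{lemma}\label{rough}
The subsolution and supersolution inequalities at $y$ remain valid for touching functions $\psi$ that are continuous on $\R^{1+n}$ and have a second order Taylor expansion at $y$.
\end{lemma}

\begin{proof}
Let $\psi$ touch a subsolution $v$ from above at $y$, and let $\pi$ be its Taylor polynomial. Given $\delta>0$, choose $r<\varrho/2$ with $|\psi-\pi|\le\delta|\cdot-y|^2$ on $\mathsf B_{2r}(y)$. Choose a smooth $\tilde\psi$ with $\psi\le\tilde\psi\le\psi+\delta r^2$ on $\mathsf B_{\varrho+1}(y)$. By a partition of unity, glue $\pi+\delta|\cdot-y|^2$ to $\tilde\psi$ between the radii $r$ and $2r$, and glue $\tilde\psi$ to the constant $\sup v$ between the radii $\varrho$ and $\varrho+1$.

The result is a test function $\phi\ge v$ with $0\le\phi-\psi\le2\delta|\cdot-y|^2$ on $\mathsf B_\varrho(y)$. Thus $\|H_y^\phi-H_y^\psi\|_\infty\le C\delta$, and we let $\delta\to0$. Supersolutions are treated in the same way.
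\end{proof}

\begin{theorem}\label{comp}
Under (A1) and (A2), if $v$ is a subsolution and $w$ a supersolution of \eqref{PDE}, then $v\le w$.
\end{theorem}

\begin{proof}
Suppose that $\sup(v-w)>0$. For $K$ large, $\chi=\sqrt{1+|x|^2}+K(T-t)$ satisfies $(\partial_t+\mathcal L^{a,\theta})\chi\le-1$ for all $(a,\theta)$. Fix $\kappa>0$ so small that $v_1=v-\kappa\chi$ still has $\sup(v_1-w)>0$. By Lemma \ref{rough} and \eqref{mono}, a function $\psi$ as in that lemma which touches $v_1$ from above at $y$, with $t<T$, satisfies $\Phi_*(H^\psi_y)\ge\kappa$.

Let $(\hat y,\hat y')$ maximize $v_1(y)-w(y')-\frac\lambda2|y-y'|^2$ on $D^2$. These points stay bounded as $\lambda\to\infty$. By \cite[Lemma 3.1]{CIL}, $\lambda|\hat y-\hat y'|^2\to0$ and the limit points maximize $v_1-w$. So both time coordinates are less than $T$ for large $\lambda$. Fix such a $\lambda$, let $p=\lambda(\hat y-\hat y')$, and put
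\[
v_0(\xi)=v_1(\hat y+\xi)-v_1(\hat y)-p\cdot\xi,\qquad
w_0(\xi)=w(\hat y'+\xi)-w(\hat y')-p\cdot\xi .
\]
We set $v_0=-\infty$ and $w_0=+\infty$ where the argument leaves $D$. Then $v_0(\xi)-w_0(\xi')\le\frac\lambda2|\xi-\xi'|^2$. The functions
\[
\tilde v(\zeta)=\max_\xi\big\{v_0(\xi)-\tfrac{3\lambda}2|\xi-\zeta|^2\big\},\qquad
\tilde w(\zeta)=\min_\xi\big\{w_0(\xi)+\tfrac{3\lambda}2|\xi-\zeta|^2\big\}
\]
are finite on $\R^{1+n}$, and are respectively semiconvex and semiconcave. They satisfy $\tilde v(\zeta)-\tilde w(\zeta')\le\frac{3\lambda}2|\zeta-\zeta'|^2$, with equality at $(0,0)$. For $\eta>0$, the semiconvex function
\[
\tilde v(\zeta)-\tilde w(\zeta')-\tfrac{3\lambda}2|\zeta-\zeta'|^2-\eta(|\zeta|^2+|\zeta'|^2)
\]
therefore vanishes at the origin and is at most $-\eta(|\zeta|^2+|\zeta'|^2)$.

We apply Alexandrov's theorem and Jensen's lemma \cite[Theorem A.2, Lemma A.3]{CIL}. After addition of a suitable linear function of norm at most $\eta$, the maximum is attained at a point $(\zeta,\zeta')$ of norm at most $\eta$, at which $\tilde v$ and $\tilde w$ have second order expansions. The proof of Jensen's lemma gives a maximum over a fixed ball. It is global here, by the quadratic bound, when the linear function is small enough.

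Let $\mathcal R(\xi)=\tilde v(\zeta+\xi)-\tilde v(\zeta)-D\tilde v(\zeta)\cdot\xi$, and define $\mathcal R'$ in the same way from $\tilde w$ at $\zeta'$. The maximum property gives $D\tilde v(\zeta),D\tilde w(\zeta')\to0$ as $\eta\to0$, and
\begin{equation}\label{RR}
\mathcal R(\xi)-\mathcal R'(\xi')\le\tfrac{3\lambda}2|\xi-\xi'|^2+\eta(|\xi|^2+|\xi'|^2)\qquad\text{for all }\xi,\xi'.
\end{equation}
The maximum defining $\tilde v(\zeta)$ is attained at $\xi_\eta=\zeta+D\tilde v(\zeta)/(3\lambda)$. Hence $y_\eta=\hat y+\xi_\eta\in D$ tends to $\hat y$, and
\[
\psi(y_\eta+\xi)=v_1(y_\eta)+(p+D\tilde v(\zeta))\cdot\xi+\mathcal R(\xi)
\]
touches $v_1$ from above at $y_\eta$. The function $\psi'$ built in the same way from $\tilde w$ touches $w$ from below at a point $y'_\eta\to\hat y'$. For small $\eta$, \eqref{mono} yields
\[
\kappa\le\sup_{a,\theta}\big(H^\psi_{y_\eta}-H^{\psi'}_{y'_\eta}\big)(a,\theta).
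\]

To bound the jump terms, use \eqref{RR} with $\xi=(0,\bar f(y_\eta,z,a))$ and $\xi'=(0,\bar f(y'_\eta,z,a))$. To bound the diffusion terms, use it with $r$ times the corresponding columns of $\sigma(y_\eta,a)c^{1/2}$ and $\sigma(y'_\eta,a)c^{1/2}$, divide by $r^2$, and let $r\to0$. The contribution of $p$ to the time derivatives cancels, and $\bar b$ and $h$ are Lipschitz. Letting $\eta\to0$, we find
\[
\kappa\le C\big(\lambda|\hat y-\hat y'|^2+|\hat y-\hat y'|\big),
\]
with $C$ independent of $\lambda$. This is false for large $\lambda$.
\end{proof}

\subsection{Approximation by piecewise smooth barriers}

\begin{definition}
An \emph{upper barrier} is a finite minimum $w=\min_i\phi_i$ of test functions such that $w(T,\cdot)\ge g$, and $\Phi_*(H_y^{\phi_i})\le0$ whenever $\phi_i(y)=w(y)$ and $t<T$. A \emph{lower barrier} is a finite maximum of test functions with these two inequalities reversed.
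\end{definition}

\begin{proposition}\label{perron}
Equation \eqref{PDE} has a unique viscosity solution $W_*$. It is both the infimum of the upper barriers and the supremum of the lower barriers.
\end{proposition}

\begin{proof}
Call this infimum $\overline W$ and this supremum $\underline W$. The function $w^0=\|g\|_\infty+(T-t)\|h\|_\infty$ is an upper barrier, and $-w^0$ is a lower one. A minimum of two upper barriers is an upper barrier.

If $\phi$ touches an upper barrier $w$ from below at $y$, with $t<T$, then $H^\phi_y\le H_y^{\phi_i}$ for any $i$ with $\phi_i(y)=w(y)$. So upper barriers are supersolutions, and likewise lower barriers are subsolutions. Theorem \ref{comp} gives $-w^0\le\underline W\le\overline W\le w^0$.

We show that the upper semicontinuous function $\overline W$ is a subsolution. If $\tilde g\in C_b^\infty$ and $\tilde g\ge g$, then $\tilde g+K(T-t)$ is an upper barrier for large $K$. Hence $\overline W(T,\cdot)\le g$.

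Suppose that $\phi$ touches $\overline W$ from above at $y_0$, with $t_0<T$, and that $\Phi_*(H^\phi_{y_0})<0$. Add to $\phi$ a test function that vanishes at $y_0$, is positive elsewhere, is small in $C^2$ on $\mathsf B_\varrho(y_0)$, and is large outside $\mathsf B_{\varrho+1}(y_0)$. We may thus assume that $\phi>\overline W$ except at $y_0$, and that $\phi\ge w^0+1$ outside $\mathsf B_{\varrho+1}(y_0)$. We still have $\Phi_*(H_y^\phi)<0$ on a relatively open neighbourhood $O$ of $y_0$ in $D$ that avoids $\{t=T\}$.

Near each point of the compact set $(D\cap\mathsf B_{\varrho+1}(y_0))\setminus O$, some upper barrier is strictly below $\phi$. Taking a finite minimum, we find $\eps>0$ and an upper barrier $w\le w^0$ with $w\le\phi-2\eps$ on $D\setminus O$. Then $\min(w,\phi-\eps)$ is an upper barrier, because its new piece attains the minimum only in $O$. Its value at $y_0$ is less than $\overline W(y_0)$, a contradiction.

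By symmetry $\underline W$ is a supersolution. Theorem \ref{comp} now gives $\overline W\le\underline W$, as well as uniqueness.
\end{proof}

\subsection{The strict and relaxed values}

We come to the main result.

\begin{theorem}\label{main}
Assume (A1) and (A2), and let $W_-\le W_0\le W_+$ be the viscosity solutions of \eqref{PDE}. Then
\[
V=R_0=W_0,\qquad R_-=W_-,\qquad V_{\rm step}=W_+ .
\]
The value $V$ is unchanged if the infimum is restricted to sampled feedbacks. If $\sigma$ does not depend on $a$, it is also unchanged if the infimum is restricted to single predictable processes.
\end{theorem}

\begin{proof}
The order of the $W_*$ follows from Theorem \ref{comp}. We treat the four problems together, each with its own index $*$. In the two strict problems, write $\mu_s=\delta_{u_s}$ and $\vartheta_s(a)=\theta_s^\PP$. By Proposition \ref{perron}, it is enough to show that the value lies below every upper barrier and above every lower barrier.

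\smallskip
\emph{Step 1: an estimate on one interval.} Fix a barrier $w$ with pieces $\phi_i$, a number $\eps>0$, and a dense sequence $(\ell_m)$ in $\cA$. Let $i(y)$ be the first index with $\phi_i(y)=w(y)$. Let $m(y)$ be the first index with
\[
\big\|\ell_m-H_y^{\phi_{i(y)}}\big\|_\infty\le\eps .
\]
Both maps are Borel. Take a grid of mesh $\delta$ on $[t,T]$, write $y_j=(t_j,x_{t_j})$, and set
\begin{align*}
\Delta_j&=\E\Big[w(y_{j+1})-w(y_j)+\int_{t_j}^{t_{j+1}}\!\!\int_Ah(s,x_s,a)\,\mu_s(da)\,ds\Big],\\
I_j&=\E\int_{t_j}^{t_{j+1}}\!\!\int_A\ell_{m(y_j)}(a,\vartheta_s(a))\,\mu_s(da)\,ds .
\end{align*}
Apply It\^o's formula on $[t_j,t_{j+1}]$ to $\phi_{i(y_j)}$. This function equals $w$ at $y_j$, and at $y_{j+1}$ it lies above an upper barrier or below a lower one. By \eqref{moment} and the Lipschitz continuity of $y\mapsto H_y^{\phi_i}$,
\begin{equation}\label{onestep}
\begin{aligned}
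\Delta_j&\le I_j+(\eps+C\sqrt\delta)(t_{j+1}-t_j)&&\text{for an upper barrier,}\\
\Delta_j&\ge I_j-(\eps+C\sqrt\delta)(t_{j+1}-t_j)&&\text{for a lower barrier.}
\end{aligned}
\end{equation}
The constant $C$ depends only on $w$ and on the data.

\smallskip
\emph{Step 2: upper bounds.} Let $w$ be an upper barrier, so that $\Phi_*(\ell_{m(y_j)})\le\eps$. On $(t_j,t_{j+1}]$, with $\ell=\ell_{m(y_j)}$, use the following control.
\begin{itemize}
\item For $V$, use the process $u^\ell$ of Theorem \ref{instant}. This defines a sampled feedback.
\item For $V_{\rm step}$, use an action minimizing $\max_\theta\ell(\cdot,\theta)$. This defines a step control, by Lemma \ref{sampled}.
\item For $R_*$, use the probability given by the first part of Lemma \ref{static}.
\end{itemize}
In each case $I_j\le\eps(t_{j+1}-t_j)$ under every admissible law or model. Sum \eqref{onestep} over $j$ and use $w(T,\cdot)\ge g$. The cost is at most $w(t,x)+T(2\eps+C\sqrt\delta)$, and we let $\eps,\delta\to0$.

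\smallskip
\emph{Step 3: lower bounds.} Let $w$ be a lower barrier, so that $\Phi_*(\ell_{m(y_j)})\ge-\eps$, and fix any control. If it is a step control or a relaxed control, let the grid refine its own grid. Let $\vartheta^m$ be the response of type $*$ that Lemma \ref{static} associates with $\ell_m$ and $\eps$. We construct a model for which
\begin{equation}\label{Ij}
I_j\ge-2\eps(t_{j+1}-t_j)\qquad\text{for all }j.
\end{equation}
For $R_*$, take the model of Lemma \ref{models} with $\vartheta_s=\vartheta^{m(y_j)}$ on $(t_j,t_{j+1}]$.

For the strict problems, start from any $\PP_0\in\cP$. Given $\PP_j$, take an $\cF_{t_j}$-measurable version $M$ of $m(y_j)$ under $\PP_j$, and define $\PP_{j+1}$ as follows.
\begin{itemize}
\item For $V$, it is the law given by Proposition \ref{respond} with $\PP=\PP_j$ and $r=t_j$.
\item For $V_{\rm step}$, it is $\PP_j\otimes_{t_j}\vartheta^M(u_j)$, where $u_j$ is the value of the control on $(t_j,t_{j+1}]$.
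\end{itemize}
Under $\PP_{j+1}$ the triplet on $(t_j,t_{j+1}]$ is $\vartheta^{m(y_j)}(u_s)$, which gives \eqref{Ij} for this $j$. All later laws agree with $\PP_{j+1}$ on $\cF_{t_{j+1}}$. By Definition \ref{strict}, they have the same control and state up to $t_{j+1}$, and they also have the same triplet. Hence \eqref{Ij} holds for every $j$ under the last law.

Summing \eqref{onestep} and using $w(T,\cdot)\le g$, we see that the cost of the control is at least $w(t,x)-T(3\eps+C\sqrt\delta)$. Letting $\eps,\delta\to0$ proves the four identities. The last two assertions follow from Step 2 and Lemma \ref{sampled}.
\end{proof}

\subsection{The relaxation gap}

The values are explicit in one simple case. Let $n=1$ and $h=0$, suppose that the coefficients do not depend on $(t,x)$, and take $g(x)=(-K)\vee(x\wedge K)$. Then $\ell=\bar b$ belongs to $\cA$. Starting from $(0,0)$, we have $\E x_T=\E\int_0^T\!\int_A\ell(a,\vartheta_s(a))\mu_s(da)ds$, while $|g(x)-x|\le x^2/K$. Use the controls and models of Steps 2 and 3, with $\ell$ in place of every $\ell_m$. Together with \eqref{moment}, they give
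\begin{equation}\label{linear}
W_*(0,0)=T\,\Phi_*(\ell)+O(1/K).
\end{equation}

\begin{corollary}\label{gap}
Let $\Theta$ satisfy (A1).
\begin{enumerate}
\item $V=R_-$ for all data satisfying (A2) if and only if the L\'evy laws with triplets in $\Theta$ are pairwise singular.
\item $V_{\rm step}=R_-$ for all such data if and only if $\Theta$ is a single point.
\end{enumerate}
\end{corollary}

\begin{proof}
Under the stated conditions the relevant partitions coincide, and Theorem \ref{main} applies. Conversely, let $\theta_{-1}\ne\theta_1$ be in $\Theta$. The functions $\theta\mapsto m_\theta(\xi)$ separate points, so there are $\xi$ and $q$ with $m_{\theta_{\pm1}}(\xi)-q=\pm1$. With $A=\{-1,1\}$, the equation
\[
dx_s=u_s(dS_s^\xi-q\,ds)
\]
has the form \eqref{SDE}, and $\ell(a,\theta)=a(m_\theta(\xi)-q)$. Here $\Phi_-(\ell)\le0$ and $\Phi_+(\ell)\ge1$. If $\theta_{-1}\sim\theta_1$, then also $\Phi_0(\ell)\ge1$. Now take $K$ large in \eqref{linear}.
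\end{proof}

\begin{example}[Uncertain volatility and a known Poisson measure]
This is the setting of \cite{GRK}. Let $L$ consist of a G-Brownian motion and a compensated compound Poisson process, with marks in a compact set away from $0$. The compensator of the jump term can be put into $b$. Distinct triplets have distinct $c$, so the classes are points. For data satisfying (A2) with $\sigma$ uncontrolled, controls that are predictable for the universal filtration therefore have the value $R_-$.

This fails for controls in $M_G^2$, even without jumps. Take $c\in[1,2]$, $A=\{-1,1\}$, $h=0$, $g(x)=x$ for $|x|\le T$, and
\[
dx_s=u_s\big(d\langle B\rangle_s-\tfrac32\,ds\big),\qquad x_0=0 .
\]
The uniform relaxed control costs $0$ in the product relaxation. Every step control costs $T/2$, the worst model being $c_s=(3+u_s)/2$. An $A$-valued process in $M_G^2$ is a limit, in the norm of that space, of the signs of its simple approximations. The cost is continuous for this norm, so every such process also costs $T/2$. In particular, the uniform convergence of trajectories stated in \cite[Proposition 4.4]{RC} fails for deterministic chattering sequences.
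\end{example}

\begin{example}[Three different values]
Suppose that every $c$ is invertible and every $\nu$ is finite. Then $\theta\sim\theta'$ means $c=c'$, and
\[
\Phi_0(\ell)=\sup_c\ \min_a\ \sup_{(\beta,\nu):\,(\beta,c,\nu)\in\Theta}\ell(a,\beta,c,\nu).
\]
Take $d=1$, $\Theta=\{(0,c,\lambda\delta_1):c,\lambda\in[1,2]\}$, $A=\{-1,1\}^2$, and
\[
dx_s=u^1_s\big(d\langle B\rangle_s-\tfrac32ds\big)+u_s^2\big(N(ds,\{1\})-\tfrac32ds\big).
\]
By \eqref{linear}, as $K\to\infty$ the values $R_-$, $V$ and $V_{\rm step}$ at $(0,0)$ tend to $0$, $T/2$ and $T$. So for large $K$ the function $V$ solves neither Isaacs equation.
\end{example}

\begin{example}[A threshold for the small jumps]
Let $d=1$, fix $\beta$, $c$ and $0<\alpha'<\alpha<2$, and let the L\'evy measure range over
\[
\nu_\rho(dz)=\big(|z|^{-1-\alpha}+\rho|z|^{-1-\alpha'}\big)1_{\{0<|z|\le1\}}\,dz,\qquad\rho\in[0,1].
\]
For $\rho\ne\rho'$, the Hellinger integrand in \eqref{equiv} is comparable to $|z|^{\alpha-2\alpha'-1}$. If $\alpha'\ge\alpha/2$, the integral diverges, so the classes are points and $V=W_-$. If $\alpha'<\alpha/2$, it converges, and the third condition of \eqref{equiv} holds by symmetry. Then $\Theta$ is a single class and $V=W_+$.
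\end{example}

\end{document}
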